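\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\obj}{\mathrm{obj}}
\newcommand{\Gbar}{\overline{\Gamma}_w}

\title{\textbf{Sparsifying Correlation Clustering:\\ Short Proofs by Random Signs and Shortest Paths}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation Clustering (CC) asks for a partition of a signed, weighted graph that violates as little weight as possible.
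Shihab, Akter and Sharma showed that $\tilde O(n/\varepsilon^2)$ sampled edges preserve the cost of every partition to within an $\varepsilon$ fraction of the total weight.
Their proof rests on the Vapnik--Chervonenkis theorem.
We prove their coreset theorem from Hoeffding's inequality alone, with the sharper sample size $\frac{9}{2}\varepsilon^{-2}(n\ln 2+\ln(1/\delta))$.
Giving each cluster a random sign writes every clustering as an average over one fixed family of $2^{n-1}$ bounded functions, so a union bound over that family suffices.
We also revisit their guarantee for rounding a partially observed LP solution.
Its robust $\frac{10}{3}$ form is false for their midpoint imputation rule, even with pseudometric weights.
It becomes true, with a proof of a few lines, when missing values are imputed by shortest paths.
Finally, one hidden edge gives their sampling lower bound, with $\Omega(n^2)$ in place of $\Omega(n)$.
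\end{abstract}

\section{Introduction}

An instance of Correlation Clustering (CC) \cite{BBC} labels each pair among $n$ objects as similar or dissimilar, and attaches a weight to the label.
The task is to find a partition that contradicts labels of least total weight.
The input has quadratic size, and the standard linear programming (LP) relaxation has cubic size, so one would like to work with a small random part of either.

Shihab, Akter and Sharma \cite{SAS} study what such sampling preserves.
Their lead result, and our main target, is a \emph{coreset theorem} \cite[Theorem 3.3]{SAS}.
It says that if
\begin{equation}\label{eq:old}
m=\Omega\!\left(\frac{(n-1)\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right)
\end{equation}
edges are drawn in proportion to their weights, then with probability $1-\delta$ the sample estimates the cost of all clusterings to within $\varepsilon W$, where $W$ is the total weight.
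They complement it with a guarantee for rounding an LP solution of which only $\tilde O(n^{3/2})$ coordinates are seen, and with a lower bound for general weights.

The difficulty in the coreset theorem is the number of clusterings.
There are $2^{\Theta(n\log n)}$ of them, so a direct union bound needs order $n\log n/\varepsilon^2$ samples and does not reach \eqref{eq:old}.
The known remedy \cite{BCPV,SAS} computes the VC dimension of the class of clusterings and then invokes the uniform convergence theorem \cite{VC}.
That theorem does most of the work.
Its proof combines symmetrization, the Sauer--Shelah lemma and Hoeffding's inequality, and removing the factor $\log(1/\varepsilon)$ takes chaining as well.

We show that \textbf{only Hoeffding's inequality is needed}.
The sampling error is a linear function of the disagreement indicator of a clustering, and all these indicators lie in the convex hull of at most $2^{n-1}$ bounded functions.

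\subsection{Contributions}

\begin{enumerate}[leftmargin=2em]
\item \textbf{The coreset theorem without VC theory (Theorem~\ref{thm:coreset}).}
We prove the theorem for the same sampling scheme and for arbitrary signs and weights, with an explicit constant and without the factor $\log(1/\varepsilon)$.
The proof takes two paragraphs and does not depend on the later sections.

\item \textbf{Sparse rounding without a triple analysis (Theorems~\ref{thm:robust} and~\ref{thm:good}).}
Shortest-path imputation produces a feasible LP solution, so any rounding guarantee applies to it directly.
For pseudometric weights this gives the bound $\frac{10}{3}\LP(x)+O(W\Gbar)$ asserted in \cite[Theorem 5.6]{SAS}, in the same access model and with the same error statistic $\Gbar$.
The imputation rule is not the one in \cite{SAS}, and it cannot be: the bound fails for their midpoint rule (Proposition~\ref{prop:counter}).
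Their weaker good-witness bound $\frac{10}{3}\LP(x)+O(\gamma W)$ does hold for the midpoint rule on pseudometric instances, and we prove that too.

\item \textbf{A lower bound from one hidden edge (Theorem~\ref{thm:lower}).}
We replace the hidden clique of \cite[Theorem 6.1]{SAS} by a single heavy edge.
The argument is shorter, allows adaptive queries, and gives the $\Omega(n^2)$ bound left open there.
\end{enumerate}

We do not revisit the results of \cite[Section 4]{SAS} on active constraints and cutting planes, which are general facts about linear programs.

\subsection{Related Work}

The closest earlier work on the coreset theorem is by Bressan, Cesa-Bianchi, Paudice and Vitale \cite{BCPV}.
They proved that partitions have VC dimension $n-1$, and deduced that $O(n/\varepsilon^2)$ queries give additive error $O(\varepsilon n^2)$ for unit weights.
Garg, He and Papakonstantinou \cite{GHP} proved a matching lower bound.
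Ahn, Cormode, Guha, McGregor and Wirth \cite[Lemma 6]{ACGMW} reduced clustering costs to cuts.
They obtain additive coresets from multiplicative cut sparsifiers, which require a different construction and a sparsification theorem.

Our ingredients are classical.
The random-sign identity is the folklore fact that a partition metric is twice an average of cut metrics (see \cite{DL} for background).
A union bound over all cuts is the usual analysis of edge sampling for Max-Cut, as in \cite[Section 7]{BDV}.
What we add is the observation that the two together give the whole coreset theorem.
Extending a partial metric by shortest paths is also standard.
The $\frac{10}{3}$ rounding is due to Fan, Lee and Lee \cite{FLL}, building on \cite{ACN,CMSY}.
Witnesses, the good-witness condition and $\Gbar$ come from \cite{SAS}.
Our lower bound is a routine needle-in-a-haystack argument; Assadi and Wang \cite{AW} earlier proved an $\Omega(n^2)$ bound for unit-weight CC in a related query model.

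\section{Preliminaries}\label{sec:prelim}

An instance $G$ consists of a set $V$ of $n\ge3$ vertices, a division of $E=\binom V2$ into $E^+$ and $E^-$, and weights $w_e\ge0$ with sum $W>0$.
The weights are \emph{pseudometric} if they obey the triangle inequality.
For a partition $\cC$ of $V$, put $h_\cC(e)=1$ if $e$ is a positive edge between two clusters or a negative edge inside a cluster, and $h_\cC(e)=0$ otherwise.
Then
\[
\obj_G(\cC)=\sum_{e\in E}w_e\,h_\cC(e),\qquad \OPT=\min_\cC\obj_G(\cC).
\]
We drop the subscript $G$ when it is clear.

Hoeffding's inequality \cite{Hoe} states that the mean $\bar X$ of $m$ independent random variables with values in $[a,b]$ satisfies
\begin{equation}\label{eq:hoeffding}
\Pr\big[\,|\bar X-\E\bar X|>\varepsilon\,\big]\le 2\exp\!\big(-2m\varepsilon^2/(b-a)^2\big).
\end{equation}

The remaining notation is used only for rounding.
A vector $x\in[0,1]^E$ is \emph{feasible} if $x_{uv}\le x_{uz}+x_{zv}$ for all distinct $u,v,z$.
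Its value is
\[
\LP(x)=\sum_{e\in E^+}w_e\,x_e+\sum_{e\in E^-}w_e\,(1-x_e).
\]
An \emph{$\alpha$-rounding} for $G$ is a randomized procedure that turns each feasible $x$ into a clustering of expected cost at most $\alpha\,\LP(x)$.
The rounding theorems of \cite{SAS} start from such a baseline, and so do ours.

LP-PIVOT with rounding function $f$ repeats the following step until no vertex is left.
It draws a uniform remaining vertex $u$, and removes a cluster made of $u$ and, independently with probability $1-f(x_{uv})$, each other remaining vertex $v$.
The triple analysis of \cite[Theorem 2]{FLL} shows that, for pseudometric weights, LP-PIVOT is a $\frac{10}{3}$-rounding when
\begin{equation}\label{eq:f}
f(s)=\begin{cases}0,& s<2/5,\\ 5s/3,& 2/5\le s<3/5,\\ 1,& s\ge3/5.\end{cases}
\end{equation}
This function is described in \cite{SAS} as $2$-Lipschitz, but it jumps at $2/5$.
Our proofs use no continuity.
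Some hypothesis on the weights is needed for a constant $\alpha$, because with general weights the LP has integrality gap $\Omega(\log n)$ \cite{DEFI}.

\section{Edge Coresets for Correlation Clustering}\label{sec:coresets}

\begin{definition}[Additive edge coreset, \cite{SAS}]
A reweighted subgraph $H$ of $G$, with the signs of $G$, is an \emph{additive $\varepsilon$-edge coreset} if $|\obj_H(\cC)-\obj_G(\cC)|\le\varepsilon W$ for all partitions $\cC$.
\end{definition}

\begin{theorem}[Additive edge coreset]\label{thm:coreset}
Let $G$ be any weighted instance, $\varepsilon>0$ and $\delta\in(0,1)$.
Draw independent edges $e_1,\dots,e_m$ with $\Pr[e_i=e]=w_e/W$, and form $H$ by giving each edge weight $W/m$ for each time it is drawn.
If
\[
m\ \ge\ \frac{9}{2\varepsilon^2}\Big(n\ln2+\ln\frac1\delta\Big),
\]
then $H$ is an additive $\varepsilon$-edge coreset with probability at least $1-\delta$.
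\end{theorem}

\begin{proof}
For $g:E\to\R$, let
\[
\Delta(g)=\frac1m\sum_{i=1}^m g(e_i)-\sum_{e\in E}\frac{w_e}{W}\,g(e).
\]
This is linear in $g$, and $\obj_H(\cC)-\obj_G(\cC)=W\Delta(h_\cC)$.
For each $s\in\{-1,1\}^V$, define
\[
g_s(uv)=\begin{cases}1-s_us_v,& uv\in E^+,\\ s_us_v,& uv\in E^-.\end{cases}
\]
These functions take values in $[-1,2]$, and there are at most $2^{n-1}$ of them since $g_s=g_{-s}$.
By \eqref{eq:hoeffding} and a union bound, $|\Delta(g_s)|\le\varepsilon$ for all $s$, except with probability at most $2^n e^{-2m\varepsilon^2/9}\le\delta$.

Fix a sample with this property, and let $\cC$ be any partition.
Give each cluster an independent uniform sign, and let $s_v$ be the sign of the cluster containing $v$.
Then $\E_s[s_us_v]$ is $1$ if $u$ and $v$ share a cluster and $0$ otherwise.
Hence $h_\cC=\E_s[g_s]$, and
\[
|\Delta(h_\cC)|=\big|\E_s[\Delta(g_s)]\big|\le\varepsilon.\qedhere
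\]
\end{proof}

The bound \eqref{eq:old} is meant, as usual, with $\log(1/\varepsilon)$ bounded away from zero.
For $\varepsilon\le\frac12$ we have $n\ln2\le2(n-1)\ln(1/\varepsilon)$, so Theorem~\ref{thm:coreset} contains \cite[Theorem 3.3]{SAS}.
It also gives their relative version \cite[Theorem B.3]{SAS}.

\begin{corollary}[Relative error above a threshold]
Let $\tau>0$ and $m\ge\frac{9W^2}{2\varepsilon^2\tau^2}\big(n\ln2+\ln\frac1\delta\big)$.
With probability at least $1-\delta$, every $\cC$ with $\obj_G(\cC)\ge\tau$ satisfies $|\obj_H(\cC)-\obj_G(\cC)|\le\varepsilon\,\obj_G(\cC)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:coreset} with $\varepsilon\tau/W$ in place of $\varepsilon$.
\end{proof}

\begin{remark*}[The VC dimension]
We did not use the fact that $\{h_\cC\}$ has VC dimension $n-1$ \cite[Theorem 3.2]{SAS}.
For completeness, here is the argument of \cite[Theorem 6]{BCPV}.
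Edge signs only complement fixed coordinates, so we may take them all positive.
A spanning tree is shattered: delete any subset of its edges and use the components as clusters.
Any $n$ edges contain a cycle, and no partition cuts exactly one edge of a cycle.
\end{remark*}

\section{LP-PIVOT on Sparse Instances}\label{sec:pivot}

We turn to the access model of \cite[Section 5]{SAS}.
A feasible $x$ is fixed, and the algorithm knows all signs and weights, but it sees $x_e$ only for $e$ in a set $S\subseteq E$.

\begin{definition}[Witnesses and widths, \cite{SAS}]
For distinct $u,v,z$, let
\[
I_z(uv)=\big[\,|x_{uz}-x_{vz}|,\ \min\{x_{uz}+x_{vz},1\}\,\big].
\]
Feasibility gives $x_{uv}\in I_z(uv)$.
Call $z$ a \emph{witness} for $uv$ if $uz,vz\in S$.
Let $\Gamma(uv)$ be the least length of $I_z(uv)$ over witnesses $z$, or $1$ if there is none.
Put $\Gbar=\frac1W\sum_e w_e\Gamma(e)$.
\end{definition}

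\begin{definition}[Imputation rules]
The \emph{midpoint imputation} $\tilde x$ of \cite{SAS} equals $x$ on $S$.
On any other pair it is the midpoint of a shortest witness interval, or $\frac12$ if there is no witness.
The \emph{shortest-path imputation} is
\[
\hat x_{uv}=\min\{1,\,d_S(u,v)\},
\]
where $d_S$ is the distance, possibly infinite, in the graph $(V,S)$ with edge lengths $x_e$.
\end{definition}

Both vectors are computed once, from all of $S$.\footnote{This is how the proofs in \cite{SAS} treat $\tilde x$.
Their pseudocode restricts $S$ to the unclustered vertices in recursive calls.
We claim no upper bound for that variant.
Proposition~\ref{prop:counter} looks only at the first pivot, so it applies to both.}
Computing $\hat x$ takes $n$ runs of Dijkstra's algorithm on the sample and no LP solving.

\subsection{The Robust Guarantee}

\begin{theorem}[Robust sparse rounding]\label{thm:robust}
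For every instance $G$, feasible $x$ and set $S\subseteq E$, the vector $\hat x$ is feasible, and any $\alpha$-rounding applied to it returns $\cC$ with
\[
\E[\obj(\cC)]\le\alpha\,\LP(x)+\alpha\,W\,\Gbar.
\]
For pseudometric weights, LP-PIVOT with \eqref{eq:f} achieves this with $\alpha=\frac{10}{3}$.
\end{theorem}

\begin{proof}
Shortest-path distances obey the triangle inequality, and truncation at $1$ preserves it, so $\hat x$ is feasible.
Since $x$ is feasible, every path from $u$ to $v$ has length at least $x_{uv}$, so $\hat x_{uv}\ge x_{uv}$.
A witness $z$ supplies a path of length $x_{uz}+x_{vz}$, so both $x_{uv}$ and $\hat x_{uv}$ lie in $I_z(uv)$.
Thus $0\le\hat x_e-x_e\le\Gamma(e)$, which also holds when $e$ has no witness.
Therefore
\[
\E[\obj(\cC)]\le\alpha\,\LP(\hat x)\le\alpha\big(\LP(x)+W\Gbar\big).\qedhere
\]
\end{proof}

In \cite[Theorem 5.6]{SAS} the coefficient of $W\Gbar$ is $O(L)$, where $L$ is a Lipschitz constant of the rounding functions.
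Here it is $\alpha$.
In the advertised $\frac{10}{3}$ case, both are absolute constants.

\subsection{Witness Density and the Good-Witness Condition}

The size of the sample matters only through $\Gamma$.
The next lemma is the counting argument of \cite{SAS}, stated for a sample of fixed size.
Appendix~\ref{app:witness} has the proof.

\begin{lemma}[Witness density]\label{lem:witness}
Let $\rho>0$, and assign to each pair $uv$ a set $T_{uv}\subseteq V\setminus\{u,v\}$ of size at least $\rho(n-2)$.
Let $S$ be a uniformly random set of $m$ edges, where
\begin{equation}\label{eq:m}
m\ \ge\ 4\binom n2\sqrt{\frac{\ln n}{\rho(n-2)}}\ =\ \Theta\big(n^{3/2}\sqrt{(\log n)/\rho}\big).
\end{equation}
With probability at least $1-n^{-2}$, every pair $uv$ has a witness in $T_{uv}$.
\end{lemma}

Conversely, a pair has at most $(n-2)\big(m/\binom n2\big)^2$ witnesses in expectation, so most pairs have none when $m=o(n^{3/2})$.

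\begin{definition}[Good-witness condition, \cite{SAS}]
A feasible $x$ satisfies the \emph{$(\rho,\gamma)$-good-witness condition} if, for each pair $uv$, the interval $I_z(uv)$ has length at most $\gamma$ for at least $\rho(n-2)$ vertices $z$.
\end{definition}

\begin{theorem}[Rounding under the good-witness condition]\label{thm:good}
Let $x$ satisfy the $(\rho,\gamma)$-good-witness condition, and let $S$ be a uniformly random set of $m$ edges with $m$ as in \eqref{eq:m}.
With probability at least $1-n^{-2}$ over $S$, both of the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Any $\alpha$-rounding applied to $\hat x$ has expected cost at most $\alpha\,\LP(x)+\alpha\gamma W$.
\item If the weights are pseudometric, LP-PIVOT with \eqref{eq:f} applied to $\tilde x$ has expected cost at most $\frac{10}{3}\LP(x)+12\gamma W$.
\end{enumerate}
\end{theorem}

\begin{proof}
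By Lemma~\ref{lem:witness}, with the stated probability $\Gamma(e)\le\gamma$ for all $e$.
Theorem~\ref{thm:robust} then gives (a).

For (b), we find a feasible vector that LP-PIVOT cannot tell apart from $\tilde x$.
Put $\lambda=15\gamma/2$.
We may assume $\lambda<1$, since otherwise $12\gamma W\ge W$.
Let $c_e$ be the point of $[\frac25,\frac35]$ nearest to $\tilde x_e$, and set $y=(1-\lambda)\tilde x+\lambda c$.
As $|\tilde x_e-x_e|\le\gamma/2$, the vector $\tilde x$ violates each triangle inequality by at most $3\gamma/2=\lambda/5$.
The vector $c$ satisfies each with slack at least $\frac15$, so $y$ is feasible.

We have $y_e=\tilde x_e$ unless both lie in $[0,\frac25)$ or both lie in $(\frac35,1]$.
In every case $f(y_e)=f(\tilde x_e)$, so LP-PIVOT has the same output distribution on $\tilde x$ as on $y$.
Finally, $|y_e-x_e|\le\frac25\lambda+\frac12\gamma=\frac72\gamma$.
The expected cost is therefore at most $\frac{10}{3}\LP(y)\le\frac{10}{3}\LP(x)+\frac{35}{3}\gamma W$.
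\end{proof}

\subsection{Failure of the Robust Bound for Midpoints}

Part (b) uses a bound on every width.
A bound on the weighted average is not enough.

\begin{proposition}[Counterexample for the midpoint rule]\label{prop:counter}
There are a constant $C$ and, for infinitely many $n$, a pseudometric instance and a feasible $x$ with $\LP(x)\ge W/4$ that have the following property.
Let $S$ be a uniformly random set of $m$ edges, where $m\ge Cn^{3/2}\sqrt{\log n}$ and $m=o(n^2)$.
With probability $1-o(1)$ we have $\Gbar=0$, and yet LP-PIVOT with \eqref{eq:f} applied to $\tilde x$ has expected cost at least $\frac72\LP(x)$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}.
The argument in \cite{SAS} charges an imputation error on a pivot edge $uv$ to the weight $w_{uv}$.
But that error also changes whether $v$ is grouped with the other members of the pivot's cluster.
In our example every wrongly imputed pair has weight zero, while the pairs affected in this second way have weight one.

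\section{Lower Bound for General Weighted CC}\label{sec:lower}

Now the instance itself is hidden, and inspecting an edge reveals its sign and weight.
Uniform sampling is a special case of this model.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge4$, $K=\binom n2-3$ and $M\ge1$.
For every randomized algorithm that inspects at most $m<K$ edges, possibly adaptively, there is an instance with weights in $\{0,1,M\}$ and $\OPT=1$ on which its expected cost is at least $\frac M2\big(1-\frac mK\big)$.
\end{theorem}

\begin{proof}
Let $G_0$ have one unit-weight triangle with signs $+,+,-$, and let its other $K$ edges be positive with weight zero.
Form $G$ by choosing one of these $K$ edges, $e$, uniformly, and giving it weight $M$ and a uniform sign.
Every clustering violates an edge of the triangle.
Cost $1$ is attained by $\{V\}$ if $e$ is positive, and by splitting off an endpoint of $e$ outside the triangle if $e$ is negative.
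So $\OPT=1$.

Fix the algorithm's random choices and run it on $G_0$.
With probability at least $1-m/K$, the edge $e$ is not inspected in this run.
The output on $G$ is then the same as on $G_0$, and it violates $e$ for one of the two signs.
The expected cost is thus at least $\frac M2(1-m/K)$.
Average over the algorithm's random choices and take the worst $G$.
\end{proof}

With $M=n^2$, the heavy weight used in \cite{SAS}, the expected ratio is at least $n^2/4$ whenever $m\le K/2$.
This contains \cite[Theorem 6.1]{SAS}, which gives ratio $\omega(1)$ for $m=o(n)$ uniform samples.

\section{Conclusion}

The coreset theorem for CC follows from one union bound, because every clustering is an average of the functions $g_s$.
Sparse rounding follows from the full-information guarantee, provided that the imputed vector is feasible or is rounded exactly like a nearby feasible vector.
Shortest paths always ensure the first property.
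Midpoints ensure the second when all widths are small, and can fail when only the weighted average is small.

Theorem~\ref{thm:robust} uses only paths with two edges to bound $\hat x-x$.
It would be interesting to know for which $x$ longer paths give accurate imputation from far fewer than $n^{3/2}$ samples.

\begin{thebibliography}{99}

\bibitem{ACGMW}
K.~J. Ahn, G.~Cormode, S.~Guha, A.~McGregor and A.~Wirth.
Correlation clustering in data streams.
ICML 2015. Full version: arXiv:1812.02023.

\bibitem{ACN}
N.~Ailon, M.~Charikar and A.~Newman.
Aggregating inconsistent information: ranking and clustering.
\emph{J. ACM} 55(5), 2008.

\bibitem{AW}
S.~Assadi and C.~Wang.
Sublinear time and space algorithms for correlation clustering via sparse-dense decompositions.
ITCS 2022. arXiv:2109.14528.

\bibitem{BBC}
N.~Bansal, A.~Blum and S.~Chawla.
Correlation clustering.
\emph{Machine Learning} 56:89--113, 2004.

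\bibitem{BDV}
A.~Bhaskara, S.~Daruki and S.~Venkatasubramanian.
Sublinear algorithms for MAXCUT and correlation clustering.
ICALP 2018. arXiv:1802.06992.

\bibitem{BCPV}
M.~Bressan, N.~Cesa-Bianchi, A.~Paudice and F.~Vitale.
Correlation clustering with adaptive similarity queries.
NeurIPS 2019. arXiv:1905.11902.

\bibitem{CMSY}
S.~Chawla, K.~Makarychev, T.~Schramm and G.~Yaroslavtsev.
Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs.
STOC 2015. arXiv:1412.0681.

\bibitem{DEFI}
E.~D. Demaine, D.~Emanuel, A.~Fiat and N.~Immorlica.
Correlation clustering in general weighted graphs.
\emph{Theoret. Comput. Sci.} 361:172--187, 2006.

\bibitem{DL}
M.~Deza and M.~Laurent.
\emph{Geometry of Cuts and Metrics}.
Springer, 1997.

\bibitem{FLL}
C.~Fan, D.~Lee and E.~Lee.
Improved approximation algorithms for chromatic and pseudometric-weighted correlation clustering.
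arXiv:2505.21939, 2025.

\bibitem{GHP}
S.~Garg, S.~He and P.~A. Papakonstantinou.
Query lower bounds for correlation clustering under memory constraints.
arXiv:2605.23104, 2026.

\bibitem{Hoe}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem{SAS}
I.~F. Shihab, S.~Akter and A.~Sharma.
On the sparsifiability of correlation clustering: approximation guarantees under edge sampling.
arXiv:2602.13684, 2026.

\bibitem{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory Probab. Appl.} 16:264--280, 1971.

\end{thebibliography}

\appendix

\section{Deferred Proofs for Sparse LP-PIVOT}

\subsection{Witness Density}\label{app:witness}

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Call a set of edges \emph{bad} if it leaves some pair $uv$ without a witness in $T_{uv}$.
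Let $S'$ contain each edge independently with probability $p=m/\big(2\binom n2\big)$.
Different candidate witnesses for $uv$ use disjoint pairs of edges, so by \eqref{eq:m},
\[
\Pr[S'\text{ is bad}]\le\binom n2e^{-p^2\rho(n-2)}\le\binom n2n^{-4}\le\tfrac12n^{-2}.
\]
Subsets of bad sets are bad, so the probability that a uniform $j$-subset of $E$ is bad does not increase with $j$.
Given its size, $S'$ is uniform, and Markov's inequality gives $\Pr[|S'|\le m]\ge\frac12$.
Hence $\Pr[S\text{ is bad}]\le2\Pr[S'\text{ is bad}]\le n^{-2}$.
\end{proof}

\subsection{The Counterexample}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
\emph{Step 1: Construction.}
Let $k=30$ and let $t$ be large.
The vertex set consists of disjoint sets $B,Z_1,\dots,Z_k$ of size $t$ and $A_1,\dots,A_k$ of size $kt$, so $n=(k^2+k+1)t=931t$.
All edges are positive.
An edge has weight $1$ if exactly one endpoint lies in $B$, and weight $0$ otherwise.
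These weights are pseudometric.

Build an auxiliary graph as follows.
Join all pairs inside $B$, and all pairs inside each $Z_i$, with length $0$.
For each $i$, join every vertex of $A_i$ to every vertex of $Z_i$ with length $1$, and to every vertex of $B$ with length $2$.
Let $d$ be the shortest-path distance in this graph, and put $x=d/8$.
All distances are at most $6$, so $x$ is feasible.
The distance from $B$ is $2$ on each $A_i$ and $3$ on each $Z_i$.
Hence $\LP(x)\ge W/4$ and
\[
\LP(x)=\frac{2k^2+3k}{8}\,t^2=236.25\,t^2.
\]

\emph{Step 2: Widths.}
Apply Lemma~\ref{lem:witness} with $\rho=1/1000$ and $T_{uv}=T\setminus\{u,v\}$, once for each $T\in\{B,Z_1,\dots,Z_k\}$.
If $C$ is large enough, then with probability $1-o(1)$ every pair has a witness in each of these $31$ sets.
Fix such an $S$.
A pair of weight $1$ has an endpoint in $B$, and a witness in $B$ is at distance $0$ from that endpoint.
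Its interval has length $0$.
So $\Gbar=0$, and $\tilde x=x$ on all pairs of weight $1$.

\emph{Step 3: Imputed values.}
Let $u\in A_i$ and $v\in A_j$ with $i\ne j$ and $uv\notin S$.
The possible witness intervals, in units of $1/8$, are:
\begin{center}
\begin{tabular}{lccccc}
\toprule
location of $z$ & $Z_i\cup Z_j$ & $B$ & $A_i\cup A_j$ & other $A_\ell$ & other $Z_\ell$\\
\midrule
distances to $u,v$ (unordered) & $1,5$ & $2,2$ & $2,4$ & $4,4$ & $5,5$\\
interval & $[4,6]$ & $[0,4]$ & $[2,6]$ & $[0,8]$ & $[0,8]$\\
\bottomrule
\end{tabular}
\end{center}
The first interval is strictly the shortest, and it is available by Step 2.
So $\tilde x_{uv}=5/8$.

\emph{Step 4: The first pivot.}
Suppose the first pivot is $u\in A_i$.
All of $B$ joins its cluster, because $f(1/4)=0$.
No vertex $v$ as in Step 3 joins, because $f(5/8)=1$.
There are at least $k(k-1)t-\deg_S(u)$ such vertices, and each has $t$ positive unit-weight edges to $B$, all of which are cut.
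Summing over the $k^2t$ such pivots, each chosen with probability $1/n$, gives
\[
\E[\obj(\cC)]\ \ge\ \frac tn\big(k^3(k-1)t^2-2m\big)=\Big(\frac{783000}{931}-o(1)\Big)t^2.
\]
For large $t$ this exceeds $840\,t^2$, whereas $\frac72\LP(x)<827\,t^2$.
\end{proof}

\begin{remark*}
The vector $x$ is feasible but not optimal, as \cite[Theorem 5.6]{SAS} allows.
Since $\LP(x)\ge W/4$ and $\E[\Gbar]=o(1)$, the bound asserted there also fails after averaging over $S$.
The jump in $f$ is not the cause.
The piecewise linear function that interpolates $f$ at the multiples of $1/8$ is Lipschitz.
It rounds the exact vector $x$ just as $f$ does, at expected cost at most $\frac{10}{3}\LP(x)$, and Step 4 applies to it unchanged.
\end{remark*}

\end{document}
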